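# Second-Order Constrained Optimization via Sketching Error: Inexact Newton Steps Can Take Fewer Iterations Than Exact Ones

Claude

*Autonomous unpublished manuscript*

## Abstract

Inexact Newton theory usually treats the error of the linear solver as a defect. We show that the error of a randomized sketching solver can improve the worst-case order of the outer iteration. We study a line-search Newton method for equality-constrained nonconvex problems. It shifts the Hessian by a multiple of the identity and backtracks on an exact augmented Lagrangian, with no negative curvature steps and no added perturbations. We assume Lipschitz Hessians, boundedness and uniformly full-rank Jacobians near the iterates, and suitable fixed penalty parameters. Suppose each Newton system is solved by *Gaussian sketch-and-project* to a sufficiently small inverse-polynomial relative residual. Then, from every nonstationary point and with high probability, the method reaches an $(\epsilon,\sqrt\epsilon)$ second-order KKT point in $\tilde O(\epsilon^{-3/2})$ iterations. This is optimal up to logarithms. With *exact* solves, the same method can need $\Omega(\epsilon^{-2})$ iterations to reach even a first-order point, and it can fail ever to reach a second-order point. Both failures occur on a whole ball of starting points, and both persist with Kaczmarz sketches. The separation concerns outer iterations, not arithmetic cost.

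## 1. Introduction

Consider the problem
$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad c(x)=0, \tag{1}$$
where $f$ and $c:\mathbb R^n\to\mathbb R^m$ are twice continuously differentiable, $n\ge2$, and $0\le m<n$. A standard form of sequential quadratic programming (SQP) for (1) has three steps. It adds a multiple of the identity to the Lagrangian Hessian to make it positive definite on the null space of the Jacobian. It solves the resulting Newton system. It then performs a line search (Nocedal & Wright, 2006; Wächter & Biegler, 2006).

Hong et al. (2023) solve the Newton system by randomized iterative sketching, in a method called AdaSketch-Newton. They prove that the KKT residual tends to zero almost surely. They also prove local rates, *assuming* that the iterates converge to a point satisfying the second-order sufficient conditions. They leave the complexity of the method open.

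In that analysis, the best a randomized solver can do is imitate an exact one. We ask whether its randomness provides a guarantee that the exact solver lacks.

### 1.1 Main Results

Let $z=(x,\lambda)$, $\mathcal L(z)=f(x)+\lambda^Tc(x)$, and $F=\nabla\mathcal L$. Let $H=\nabla_x^2\mathcal L$, let $G$ be the Jacobian of $c$, and let $Z$ have orthonormal columns spanning $\ker G$. We measure negative curvature by
$$\chi(z)=\max\{0,-\lambda_{\min}(Z^THZ)\}.$$
We call $z$ an *$\epsilon$-second-order point* if $\|F(z)\|\le\epsilon$ and $\chi(z)\le\sqrt\epsilon$.

We analyze one outer method, Algorithm 1, with different linear solvers. Assumption 3.1 gives the required smoothness, boundedness, rank and penalty conditions.

- **Gaussian sketches** (Theorem 3.7). Start at any point with $F\ne0$, and use a sufficiently small inverse-polynomial tolerance. With high probability, an $\epsilon$-second-order point is reached in $\tilde O(\epsilon^{-3/2})$ iterations. For fixed problem constants, the dimension enters this bound only through logarithms.
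- **Exact solves or Kaczmarz sketches** (Theorem 4.1). For each small $\epsilon$ there is a three-variable problem on which $\|F\|>\epsilon$ for $\Omega(\epsilon^{-2})$ iterations, and $\chi=1$ at every iterate after the start. This holds on a ball of starting points whose radius does not depend on $\epsilon$.

The mechanism is as follows. Negative curvature forces a large shift, and a large shift shortens every step. The shifted Newton map also amplifies the component along the most negative curvature direction by a constant factor. An exact solver can keep that component at zero forever. The Gaussian sketching error seeds it, and logarithmically many iterations then produce a long step.

The sketching error is harder to use than an injected perturbation. It is biased, it is anisotropic, and it vanishes with the residual. The stopping rule also makes it a discontinuous function of the iterate. We prove two properties that overcome these difficulties: the stopped error cannot concentrate on a thin set, and it is Lipschitz in probability.

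Algorithm 1 keeps the solver, merit function and Armijo test of AdaSketch-Newton. It differs in using fixed penalty parameters, a fixed relative tolerance, and a shift comparable to $\chi+\sqrt\epsilon$. Like the Hessian modification suggested by Hong et al. (2023), it needs definiteness tests on the reduced Hessian. We bound the number of sketches polynomially, but we do not claim that this bound is optimal.

### 1.2 Related Literature

**Unconstrained optimization.** Shifted Newton steps go back at least to Goldfeld et al. (1966). Ueda & Yamashita (2010) prove an $O(\epsilon^{-2})$ bound for one such method, and Cartis et al. (2010) show that Newton's method can be as slow as steepest descent. The order $\epsilon^{-3/2}$ is attained by cubic regularization (Nesterov & Polyak, 2006) and by explicit negative curvature steps (Royer & Wright, 2018). Carmon et al. (2020) show that it cannot be improved.

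Random initialization avoids strict saddles asymptotically for gradient descent (Lee et al., 2016), but escape can take exponential time (Du et al., 2017). Injected noise gives fast escape for gradient descent (Jin et al., 2017) and for a modified Newton method (Paternain et al., 2019). Daneshmand et al. (2018) and Fang et al. (2019) use the noise in stochastic gradients, under assumptions on how it spreads. Here the spreading property is proved for an existing solver. We borrow the comparison of two trajectories from Jin et al. (2017). We also combine Gaussian integration by parts with polynomial small-ball bounds, as in Nourdin & Poly (2013).

**Constrained optimization.** Byrd et al. (2008) prove first-order convergence of inexact SQP. Smee & Roosta (2026) obtain an $\epsilon^{-2}$-type bound for a primal-dual inexact Newton method. Second-order complexity bounds are available for methods with eigenvector steps (Goyens et al., 2024) or cubic subproblems (Dimou & O'Neill, 2026).

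The exponent $3/2$ is thus familiar from methods designed to attain it. Our contribution is that solver error alone brings a method whose exact version has exponent $2$ down to this exponent. We know of no earlier separation of this kind.

**Notation.** Norms are Euclidean or spectral. We write $N=n+m$, $E=\operatorname{diag}(I_n,0_m)$, $F_k=F(z_k)$ and $\chi_k=\chi(z_k)$. Throughout, $\epsilon\in(0,1)$.

## 2. The Shifted Sketch-Newton Method

For a shift $\mu>0$, define
$$\Gamma(z,\mu)=\nabla^2\mathcal L(z)+\mu E=\begin{pmatrix}H+\mu I&G^T\\G&0\end{pmatrix}.$$
At iteration $k$, put $\Gamma_k=\Gamma(z_k,\mu_k)$. The exact direction is $w_k=-\Gamma_k^{-1}F_k$.

### 2.1 Randomized Iterative Sketching

We use sketch-and-project (Gower & Richtárik, 2015). Starting from $d=0$, repeat
$$d\leftarrow d-\Gamma_ks\,\frac{s^T(\Gamma_kd+F_k)}{\|\Gamma_ks\|^2} \tag{2}$$
with independent sketches $s$, and stop as soon as
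$$\|\Gamma_kd+F_k\|\le\theta\|F_k\|. \tag{3}$$
The output is $d_k$. *Gaussian* sketches are $\mathcal N(0,I_N)$ vectors. *Kaczmarz* sketches are uniformly random coordinate vectors.

### 2.2 Shift Selection

Set $\mu_{-1}=\sqrt\epsilon$, and start iteration $k$ with $\mu=\mu_{k-1}$. While $\chi_k>\mu/2$, double $\mu$. While $\mu>\sqrt\epsilon$ and $\chi_k\le\mu/16$, halve $\mu$. The result $\mu_k$ lies on the grid $\{2^i\sqrt\epsilon:i\ge0\}$ and satisfies
$$2\chi_k\le\mu_k\le\max\{\sqrt\epsilon,16\chi_k\}. \tag{4}$$
Each comparison is a yes-or-no inertia test. No eigenvector is used.

### 2.3 Line Search and Iterate Update

The merit function is an exact augmented Lagrangian of the type introduced by Di Pillo & Grippo (1979):
$$\mathcal L_\eta=\mathcal L+\frac{\eta_1}{2}\|c\|^2+\frac{\eta_2}{2}\|\nabla_x\mathcal L\|^2.$$
The stepsize $\alpha_k$ is the largest $\alpha\in\{1,\frac12,\frac14,\dots\}$ such that
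$$\mathcal L_\eta(z_k+\alpha d_k)\le\mathcal L_\eta(z_k)+\tfrac14\alpha\nabla\mathcal L_\eta(z_k)^Td_k. \tag{5}$$

> **Algorithm 1.** Input: $z_0,\epsilon,\theta,\eta_1,\eta_2$. For $k=0,1,\dots$:
> 1. Select $\mu_k$ as in Section 2.2.
> 2. Run (2) from zero until (3) holds, obtaining $d_k$.
> 3. Select $\alpha_k$ by (5), and set $z_{k+1}=z_k+\alpha_kd_k$.

## 3. Well-posedness and Second-Order Complexity

We first analyze the line search, then the distribution of the solver error, and finally the outer iteration.

**Assumption 3.1.** A deterministic set $\mathcal Z$ contains all possible iterates, and there are constants $L\ge1$ and $\rho,\sigma,M,\Delta>0$ such that:

1. On the closed unit ball around each point of $\mathcal Z$, we have $\|\nabla^2\mathcal L\|\le L$, the map $\nabla^2\mathcal L$ is $\rho$-Lipschitz, and $GG^T\succeq\sigma^2I$.
2. On $\mathcal Z$, we have $\|F\|\le M$ and $\mathcal L_\eta\ge\mathcal L_\eta(z_0)-\Delta$.
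3. The penalty parameters satisfy $0<\eta_2\le1/(64L)$ and $\eta_1\eta_2\sigma^2\ge10$.

The first two parts are quantitative forms of the compactness and rank assumptions of Hong et al. (2023). Appendix A.7 gives sufficient conditions that do not refer to the iterates.

From now on, $C,C_0,C_1,\dots$ depend only on $L,\rho,\sigma,M,\Delta,\eta_1,\eta_2$. The exponents $a\ge1$ and $b\in(0,1]$ are absolute constants. The values of $C$, $a$ and $b$ may change between occurrences.

**Lemma 3.2 (Well-posedness of the line search).** *Under Assumption 3.1, $\|\Gamma_k\|\le17L$ and $\|\Gamma_k^{-1}\|\le C/\mu_k$. There is a constant $C_1$ such that, for $\theta\le\epsilon/C_1$, every direction satisfying (3) gives*
$$\alpha_k\ge\min\Big\{1,\frac{\mu_k}{2C_1\|w_k\|}\Big\},\qquad
\mathcal L_\eta(z_k)-\mathcal L_\eta(z_{k+1})\ge\frac{\alpha_k}{C}\big(\mu_k\|w_k\|^2+\|F_k\|^2\big).$$
*Moreover, $\alpha_k=1$ whenever $\|w_k\|\le\mu_k/C_1$.*

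The penalty parameters do not depend on $\epsilon$, although the condition number of $\Gamma_k$ is bounded only by $C/\sqrt\epsilon$.

The next three lemmas concern the solver alone. Let $\Gamma$ be symmetric and invertible with condition number at most $\kappa$, and let $w$ be the exact solution. For independent Gaussian sketches $s_j$, let $P_j$ be the orthogonal projector onto the line spanned by $\Gamma s_j$. The error $e=w-d$ follows
$$e_0=w,\qquad e_j=(I-P_j)e_{j-1}.$$
We continue this recursion past the stopping time $J=\min\{j:\|\Gamma e_j\|\le\theta\|\Gamma w\|\}$. For $0<\theta\le1/4$, put
$$\bar J=\lceil N\kappa^2\ln(\kappa^2/\theta^3)\rceil.$$
For a unit vector $v$ and a Borel function $\psi:\mathbb R^N\to[0,1]$, define the *thickness*
$$|\psi|_v=\sup_y\int_{\mathbb R}\psi(y+tv)\,dt.$$

**Lemma 3.3 (Two sketches spread the error).** *If $e\ne0$ and $|\psi|_v\le h\|e\|$, then*
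$$\mathbb E\,\psi\big((I-P_2)(I-P_1)e\big)\le(2N\kappa)^ah^b.$$

One sketch would not suffice, because $(I-P_1)e$ lies on a fixed sphere. The lemma requires no regularity of $\psi$, and its dependence on $N$ is polynomial.

**Lemma 3.4 (Spreading survives stopping).** *Let $w\ne0$. Then $\mathbb P(J>\bar J)\le\theta$, and*
$$\mathbb P\big(\|\Gamma e_1\|\le2\theta\|\Gamma w\|\big)\le\bar J^a\theta^b.$$
*If $|\psi|_v\le h\theta\|w\|$, then*
$$\mathbb E\sum_{j=2}^{\min\{J,\bar J\}}\psi(e_j)\le\bar J^ah^b,\qquad \mathbb E\,\psi(e_J)\le\bar J^a(h^b+\theta^b).$$

**Lemma 3.5 (The stopped error is Lipschitz in probability).** *Run the solver with the same sketches on $(\Gamma,w)$ and $(\Gamma',w')$, both with condition number at most $\kappa$. Let $J,J'$ be the respective stopping times. With probability at least $1-\bar J^a\theta^b$,*
$$\|e_J-e'_{J'}\|\le\bar J^a\sqrt\theta\,\Big(\|w-w'\|+\|w\|\,\|\Gamma^{-1}\|\,\|\Gamma-\Gamma'\|\Big).$$

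Lemma 3.4 shows that one solver error separates trajectories. Lemma 3.5 shows that later errors are unlikely to undo the separation. To combine them, suppose $F_0\ne0$ and set
$$\ell=\ln\frac{N}{\epsilon\theta}+\max\Big\{0,\ln\frac1{\|F_0\|}\Big\},\qquad T=\lceil C_3\ell\rceil,\qquad S=\frac{\sqrt\epsilon}{C_2T^2}.$$
Here $C_2$, and then $C_3$, are chosen sufficiently large. Iteration $k$ is *short* if $\|w_k\|\le S$, and *long* otherwise. These quantities appear only in the analysis.

For a failure probability $\delta\in(0,1)$, we require
$$0<\theta\le\Big(\frac{\delta\epsilon}{C_0N\ell}\Big)^{a_0}, \tag{6}$$
where $C_0$ and the absolute constant $a_0$ are sufficiently large. Since $\ell$ grows only logarithmically in $1/\theta$, condition (6) can be met with $1/\theta$ polynomial in $N$, $1/\epsilon$, $1/\delta$ and $\ln(2+1/\|F_0\|)$.

**Lemma 3.6 (Escape from negative curvature).** *Suppose Assumption 3.1 and (6) hold, and the sketches are Gaussian. Condition on the history before the sketches of iteration $k$, and suppose that $k=0$ or iteration $k$ is long. Then*
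$$\mathbb P\big(\chi_{k+1}>\sqrt\epsilon/2\text{ and iterations }k+1,\dots,k+T\text{ are short}\big)\le(CN\ell/\epsilon)^a\theta^b.$$

**Theorem 3.7 (Second-order complexity).** *Suppose Assumption 3.1 holds, $F(z_0)\ne0$, and $\theta$ satisfies (6). With probability at least $1-\delta$, Algorithm 1 with Gaussian sketches produces an $\epsilon$-second-order point within*
$$C\,\epsilon^{-3/2}\,\ell^5$$
*iterations, each using at most $CN\ell/\epsilon$ sketches.*

Each iteration uses $O(\ell)$ inertia tests and trial stepsizes.

The exponent $3/2$ is optimal. Already for $m=0$, Carmon et al. (2020) show that every randomized algorithm with access to all derivatives needs $\Omega(\Delta\sqrt\rho\,\epsilon^{-3/2})$ evaluations to reach $\|\nabla f\|\le\epsilon$. Their hard functions have bounded, Lipschitz Hessians and dimension polynomial in $1/\epsilon$.

## 4. Lower Bounds for Other Solvers

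With any solver, Lemma 3.2 gives a merit decrease of at least $\min\{\|F_k\|^2,\epsilon^{3/2}\}/C$. Hence $O(\epsilon^{-2})$ iterations suffice to reach $\|F\|\le\epsilon$. For exact solves, this order is sharp.

**Theorem 4.1 (Exact solves are slower).** *There are absolute constants $C,r,\eta_1,\eta_2>0$ such that, for every $\epsilon\le1/C$, there are a smooth problem with $n=3$, $m=1$ and a ball $\mathcal B\subset\mathbb R^4$ of radius $r$ with the following properties.*

1. *For every $z_0\in\mathcal B$, we have $\|F_0\|>\epsilon$. Assumption 3.1 holds with absolute constants for any solver satisfying (3) with $\theta\le\epsilon^2$.*
2. *Run Algorithm 1 from any $z_0\in\mathcal B$ with exact solves, or with Kaczmarz sketches and $0<\theta\le\epsilon^2$. Then, almost surely,*
$$\|F_k\|>\epsilon\ \text{ for all }k\le\epsilon^{-2}/C,\qquad \chi_k=1\ \text{ for all }k\ge1. \tag{7}$$
3. *From $z_0=0$, (7) holds for any shifts making $Z^THZ+\mu I$ positive definite and any stepsizes in $(0,1]$. Here the solver may return any vector in the Krylov space of $(\Gamma_k,F_k)$ with relative residual at most one.*

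By part 1, Theorem 3.7 applies to the same instances and starting points. Part 2 shows that a small random change of the starting point cannot replace the sketching error. It also separates Gaussian from Kaczmarz sketches, which receive the same guarantees in Hong et al. (2023). Part 3 shows that changing the shift rule does not repair the worst case.

## 5. Conclusion

For the shifted Newton method studied here, and under Assumption 3.1, Gaussian sketching to a small tolerance lowers the worst-case iteration count from $\Theta(\epsilon^{-2})$ to $\tilde O(\epsilon^{-3/2})$. It also strengthens the guarantee from first order to second order. Three questions remain open: whether a constant tolerance suffices, which sparse sketches satisfy a version of Lemma 3.3, and whether the penalty parameters can be chosen adaptively at the same complexity.

## References

- Byrd, R. H., Curtis, F. E., and Nocedal, J. An inexact SQP method for equality constrained optimization. *SIAM J. Optim.*, 2008.
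- Carmon, Y., Duchi, J. C., Hinder, O., and Sidford, A. Lower bounds for finding stationary points I. *Math. Program.*, 2020.
- Cartis, C., Gould, N. I. M., and Toint, Ph. L. On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems. *SIAM J. Optim.*, 2010.
- Daneshmand, H., Kohler, J., Lucchi, A., and Hofmann, T. Escaping saddles with stochastic gradients. *ICML*, 2018.
- Di Pillo, G. and Grippo, L. A new class of augmented Lagrangians in nonlinear programming. *SIAM J. Control Optim.*, 1979.
- Dimou, N. and O'Neill, M. J. A sequential cubic programming method with second-order complexity guarantees for equality constrained optimization. arXiv:2604.02747, 2026.
- Du, S. S., Jin, C., Lee, J. D., Jordan, M. I., Singh, A., and Póczos, B. Gradient descent can take exponential time to escape saddle points. *NeurIPS*, 2017.
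- Fang, C., Lin, Z., and Zhang, T. Sharp analysis for nonconvex SGD escaping from saddle points. *COLT*, 2019.
- Goldfeld, S. M., Quandt, R. E., and Trotter, H. F. Maximization by quadratic hill-climbing. *Econometrica*, 1966.
- Gower, R. M. and Richtárik, P. Randomized iterative methods for linear systems. *SIAM J. Matrix Anal. Appl.*, 2015.
- Goyens, F., Eftekhari, A., and Boumal, N. Computing second-order points under equality constraints: revisiting Fletcher's augmented Lagrangian. *J. Optim. Theory Appl.*, 2024.
- Hong, I., Na, S., Mahoney, M. W., and Kolar, M. Constrained optimization via exact augmented Lagrangian and randomized iterative sketching. *ICML*, 2023.
- Jin, C., Ge, R., Netrapalli, P., Kakade, S. M., and Jordan, M. I. How to escape saddle points efficiently. *ICML*, 2017.
- Lee, J. D., Simchowitz, M., Jordan, M. I., and Recht, B. Gradient descent only converges to minimizers. *COLT*, 2016.
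- Nesterov, Yu. and Polyak, B. T. Cubic regularization of Newton method and its global performance. *Math. Program.*, 2006.
- Nocedal, J. and Wright, S. J. *Numerical Optimization*, 2nd ed. Springer, 2006.
- Nourdin, I. and Poly, G. Convergence in total variation on Wiener chaos. *Stochastic Process. Appl.*, 2013.
- Paternain, S., Mokhtari, A., and Ribeiro, A. A Newton-based method for nonconvex optimization with fast evasion of saddle points. *SIAM J. Optim.*, 2019.
- Royer, C. W. and Wright, S. J. Complexity analysis of second-order line-search algorithms for smooth nonconvex optimization. *SIAM J. Optim.*, 2018.
- Smee, O. and Roosta, F. Primal-dual inexact Newton-MR for nonconvex optimization with equality constraints. arXiv:2609.09683, 2026.
- Ueda, K. and Yamashita, N. Convergence properties of the regularized Newton method for the unconstrained nonconvex optimization. *Appl. Math. Optim.*, 2010.
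- Wächter, A. and Biegler, L. T. On the implementation of an interior-point filter line-search algorithm for large-scale nonlinear programming. *Math. Program.*, 2006.

# Appendix

## A. Proofs of Section 3

### A.1 Proof of Lemma 3.2

**Conditioning.** We prove a slightly more general bound, which is also used in A.5. Let $z$ be within distance one of a point of $\mathcal Z$, with $\chi(z)\le2\mu/3$ and $\sqrt\epsilon\le\mu\le16L$. Put $B=H+\mu I$, so that $\|B\|,\|\Gamma\|\le17L$.

Suppose $\Gamma(u_x,u_\lambda)=(r_1,r_2)$. Write $u_x=t+v$ with $t\in\ker G$ and $v\perp\ker G$. Then
$$\|v\|\le\|r_2\|/\sigma,\qquad \tfrac\mu3\|t\|^2\le t^TBt=t^T(r_1-Bv),\qquad\|u_\lambda\|\le\|r_1-Bu_x\|/\sigma.$$
These inequalities give
$$\|\Gamma(z,\mu)^{-1}\|\le C/\mu. \tag{8}$$
By (4), this applies to $\Gamma_k$. Let $\kappa=C/\sqrt\epsilon$ bound the condition numbers of all these matrices.

**A quadratic model.** Drop the index $k$. Put $K=\nabla^2\mathcal L(z)$, $g=\nabla_x\mathcal L(z)$ and $D=\operatorname{diag}(\eta_2I_n,\eta_1I_m)$, so that $\mathcal L_\eta=\mathcal L+\frac12F^TDF$. Define
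$$\phi_1(u)=F^Tu+F^TDKu=\nabla\mathcal L_\eta(z)^Tu,\qquad\phi_2(u)=u^TKu+u^TKDKu.$$
We have $\|F\|\le17L\|w\|$ and $\|d-w\|\le\kappa\theta\|w\|\le\|w\|$. For $\alpha\|d\|\le1$, the second-order expansion of $\mathcal L(z+\alpha d)$ has remainder at most $\rho\|\alpha d\|^3/6$. The first-order expansion of $F$ has remainder at most $\rho\|\alpha d\|^2/2$. If also $\alpha\le1$, then
$$\mathcal L_\eta(z+\alpha d)-\mathcal L_\eta(z)\le\alpha\phi_1(d)+\tfrac12\alpha^2\phi_2(d)+C\alpha^2\|w\|^3. \tag{9}$$

**The exact direction.** Write $w_x=t+v$ as above, so that $Gv=-c$. Multiplying $Bw_x+G^Tw_\lambda=-g$ by $t^T$ and by $v^T$ gives
$$g^Tt=-t^TB(t+v),\qquad c^Tw_\lambda=g^Tv+v^TB(t+v).$$
The cross terms cancel when these are added, so
$$F^Tw=-t^TBt+v^TBv+2g^Tv.$$
Since $Kw=-F-\mu Ew$, the quantity $V=-\phi_1(w)$ equals
$$V=t^TBt-v^TBv-2g^Tv+\eta_1\|c\|^2+\eta_2\|g\|^2+\mu\eta_2g^Tw_x.$$
By (4), $t^TBt\ge\frac\mu2(\|w_x\|^2-\|v\|^2)$. As $\mu\eta_2\le1/4$, Young's inequality gives
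$$2|g^Tv|\le\tfrac{\eta_2}4\|g\|^2+\tfrac4{\eta_2}\|v\|^2,\qquad\mu\eta_2|g^Tw_x|\le\tfrac\mu4\|w_x\|^2+\tfrac{\eta_2}4\|g\|^2.$$
The negative terms in $v$ total at most
$$(25L+4/\eta_2)\|v\|^2\le\frac{5\|c\|^2}{\eta_2\sigma^2}\le\frac{\eta_1}{2}\|c\|^2.$$
Using also $\|w_\lambda\|\le C(\|g\|+\|w_x\|)$, we obtain
$$V\ge\tfrac\mu4\|w_x\|^2+\tfrac12F^TDF\ge(\mu\|w\|^2+\|F\|^2)/C. \tag{10}$$
Furthermore,
$$\phi_1(w)+\phi_2(w)=-\mu(1-\mu\eta_2)\|w_x\|^2+\mu\eta_2g^Tw_x\le\tfrac{\eta_2}{12}\|g\|^2\le V/4.$$
Thus $\phi_2(w)\le5V/4$.

**The Armijo test.** Replacing $w$ by $d$ changes each $\phi_i$ by at most $C\kappa\theta\|w\|^2$. By (9), the left side of (5) minus its right side is at most
$$\alpha\big(-V/8+C\kappa\theta\|w\|^2+C\alpha\|w\|^3\big).$$
For large $C_1$, (10) makes this nonpositive when $\theta\le\epsilon/C_1$ and $\alpha\|w\|\le\mu/C_1$. These conditions also ensure $\alpha\|d\|\le1$ and $\phi_1(d)\le-V/2$. The stepsize claims follow from backtracking, and the accepted step decreases the merit function by at least $\alpha_kV/8$. ∎

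### A.2 Proof of Lemma 3.3

Rescale so that $\|e\|=1$ and the least singular value of $\Gamma$ is one. We may assume $0<h\le1$. Put $p_i=\Gamma s_i$ and
$$\beta_1=\frac{p_1^Te}{\|p_1\|^2},\qquad e'=e-\beta_1p_1,\qquad n_1=e-2\beta_1p_1,$$
$$\beta_2=\frac{p_2^Te'}{\|p_2\|^2},\qquad y=e'-\beta_2p_2,\qquad n_2=e'-2\beta_2p_2.$$
Then $y$ is the error after two sketches. Also $\|n_1\|=1$, $(I-P_2)n_2=y$, and $\nabla_{p_i}\beta_i=n_i/\|p_i\|^2$.

**A motion of the sketches that translates $y$.** Moving $p_1$ with velocity $\zeta\perp n_1$ leaves $\beta_1$ unchanged to first order. It therefore moves $y$ with velocity $-\beta_1(I-P_2)\zeta$. Likewise, moving $p_2$ with velocity $\zeta\perp n_2$ moves $y$ with velocity $-\beta_2\zeta$. Define
$$y_\perp=y-(n_1^Ty)n_1,\qquad\zeta_1=(v^Tn_2)y_\perp,\qquad\zeta_2=\|y_\perp\|^2v-(I-P_2)\zeta_1.$$
Clearly $\zeta_1\perp n_1$. Moreover, $n_2^T\zeta_2=(v^Tn_2)(\|y_\perp\|^2-y^Ty_\perp)=0$.

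For a sufficiently large absolute integer $k_0$, set
$$X=-(\|p_1\|\|p_2\|)^{2k_0}\big(\beta_1\beta_2^2\zeta_1,\ \beta_1^2\beta_2\zeta_2\big),\qquad q=(\|p_1\|\|p_2\|)^{2k_0}\beta_1^2\beta_2^2\|y_\perp\|^2.$$
The prefactor clears all denominators. Hence $X$ is a polynomial vector field in $(p_1,p_2)$, and $q\ge0$ is a homogeneous polynomial of degree $k_1=4k_0-4$. By construction, the derivative of $y$ along $X$ is $qv$.

Both polynomials are built from $p_1,p_2$ and the unit vectors $e,v$ by a fixed number of sums, scalar multiplications and inner products. Their values and first derivatives are thus bounded in norm by $(2+\|p_1\|+\|p_2\|)^a$.

**Integration by parts.** Let $s=(s_1,s_2)$, and let $\tilde X=\operatorname{diag}(\Gamma^{-1},\Gamma^{-1})X$ be the same field in these coordinates. For a bounded $C^1$ function $\varphi$ with bounded gradient,
$$\mathbb E[q\,\partial_v\varphi(y)]=\mathbb E\big[\varphi(y)(s^T\tilde X-\operatorname{div}\tilde X)\big].$$
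The sets $p_i=0$ cause no difficulty. The derivative of $y$ is $O(\|p_1\|^{-1}+\|p_2\|^{-1})$, while $X$ vanishes to high order on these sets.

Gaussian moment bounds give a number $U\le(2N\kappa)^a$ that bounds both $\mathbb Eq$ and $\mathbb E|s^T\tilde X-\operatorname{div}\tilde X|$. Applying the identity to translates of $\varphi$ and integrating yields
$$\big|\mathbb E[q\varphi(y+tv)]-\mathbb E[q\varphi(y)]\big|\le|t|U\|\varphi\|_\infty.$$
This is a total variation bound between two finite measures, so it also holds for $\psi$. Averaging over $t\in[0,\sqrt h]$ and using $|\psi|_v\le h$ gives
$$\mathbb E[q\psi(y)]\le2U\sqrt h. \tag{11}$$

**The weight $q$ is rarely small.** Choose a unit vector $e_\perp\perp e$. At $p_1=e+e_\perp$ and $p_2=e_\perp$, we have $\beta_1=1/2$, $\beta_2=-1/2$ and $y_\perp=e/2$. Thus $q\ge1/64$ there. The corresponding $s$ has norm at most $\sqrt3$. By homogeneity, some unit vector $s^\circ$ satisfies $q(s^\circ)\ge q_0:=3^{-k_1/2}/64$.

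Condition on the component of $s$ orthogonal to $s^\circ$. Then $q$ is a polynomial of degree $k_1$ in one standard Gaussian variable, with leading coefficient $q(s^\circ)$. If $q\le\tau$, this variable is within $(\tau/q_0)^{1/k_1}$ of one of the complex roots. Therefore
$$\mathbb P(q\le\tau)\le k_1(\tau/q_0)^{1/k_1}.$$
By (11), $\mathbb E\psi(y)\le\mathbb P(q\le\tau)+2U\sqrt h/\tau$. Take $\tau=h^{1/4}$. ∎

### A.3 Proof of Lemma 3.4

By spherical symmetry,
$$\mathbb E\|P_je\|^2\ge\frac1{\|\Gamma\|^2}\mathbb E\frac{(s_j^T\Gamma e)^2}{\|s_j\|^2}\ge\frac{\|e\|^2}{N\kappa^2}.$$
Hence $\mathbb E\|e_j\|^2\le\exp(-j/(N\kappa^2))\|w\|^2$. On $\{J>j\}$ we have $\|e_j\|>\theta\|w\|/\kappa$. Markov's inequality now gives $\mathbb P(J>\bar J)\le\theta$, and it also shows that $J<\infty$ almost surely.

If $\|\Gamma e_1\|\le2\theta\|\Gamma w\|$, then $\|e_2\|\le\|e_1\|\le2\kappa\theta\|w\|$. Apply Lemma 3.3 to the indicator of this ball. Since $\bar J\ge4N\kappa^2$, the second claim follows.

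For $j\ge2$, the event $\{J\ge j\}$ is contained in $\{J>j-2\}$. The latter is determined by $s_1,\dots,s_{j-2}$, and on it $|\psi|_v\le\kappa h\|e_{j-2}\|$. Conditioning on these sketches and applying Lemma 3.3 gives
$$\mathbb E[\mathbf 1_{\{J\ge j\}}\psi(e_j)]\le(2N\kappa)^a(\kappa h)^b.$$
Summing over $j\le\bar J$ proves the third claim. Adding the probabilities of $J=1$ and $J>\bar J$ proves the last. ∎

### A.4 Proof of Lemma 3.5

Write $\mathcal D=\|w-w'\|+\|w\|\|\Gamma^{-1}\|\|\Gamma-\Gamma'\|$. If $\mathcal D\ge\sqrt\theta\|w\|$, the stopping rules alone give
$$\|e_J-e'_{J'}\|\le\kappa\theta(2\|w\|+\mathcal D)\le3\kappa\sqrt\theta\,\mathcal D.$$
So assume $w\neq0$ and $\nu:=\mathcal D/\|w\|<\sqrt\theta$. We may also assume $u:=24\kappa\bar J\theta^{3/8}\le1/2$. Otherwise the claimed probability bound is vacuous for suitable $a,b$.

**The error nearly attains the norm of each partial product.** Put $\Lambda=\theta^{-1/8}$ and $Q_{j,i}=(I-P_j)\cdots(I-P_{i+1})$, with $Q_{j,j}=I$. We claim that, outside an event of probability $\bar J^a\theta^b$,
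$$\|Q_{j,i}\|\,\|e_{i-1}\|\le\Lambda\|e_j\|\qquad(1\le i\le j\le\bar J). \tag{12}$$
For $i<j$, let $v$ be a top right singular vector of $Q_{j,i+1}$. It is independent of $s_1,\dots,s_{i+1}$, and
$$\|e_j\|\ge\|Q_{j,i+1}\|\,|v^Te_{i+1}|\ge\|Q_{j,i}\|\,|v^Te_{i+1}|.$$
For $i=j$, the inequality between the outer terms holds for any fixed unit $v$.

In either case, apply Lemma 3.3 conditionally to the sketches $s_i,s_{i+1}$ and the slab $\{y:|v^Ty|<\|e_{i-1}\|/\Lambda\}$. The pair $(i,j)$ violates (12) with probability at most $(2N\kappa)^a(2/\Lambda)^b$. A union bound proves the claim.

**The runs stay close in relative terms.** Subtracting the two recursions gives
$$e'_j-e_j=Q_{j,0}(w'-w)+\sum_{i=1}^jQ_{j,i}(P_i-P'_i)e'_{i-1}.$$
Here $\|P_i-P'_i\|\le\|(\Gamma-\Gamma')s_i\|/\|\Gamma s_i\|\le\nu$ and $\|Q_{j,0}\|\le\|Q_{j,1}\|$. Under (12), induction on $j$ yields
$$\|e'_j-e_j\|\le3\bar J\Lambda\nu\|e_j\|\le\frac{u}{8\kappa}\|e_j\|\qquad(0\le j\le\bar J). \tag{13}$$
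Indeed, the earlier cases give $\|e'_{i-1}\|\le2\|e_{i-1}\|$. The expansion above then has norm at most $(1+2j)\Lambda\nu\|e_j\|$.

It follows that
$$\|\Gamma'e'_j-\Gamma e_j\|\le(2\nu+u/8)\|\Gamma e_j\|\le(u/4)\|\Gamma e_j\|.$$
The relative residuals $R_j=\|\Gamma e_j\|/\|\Gamma w\|$ and $R'_j=\|\Gamma'e'_j\|/\|\Gamma'w'\|$ therefore satisfy $|R'_j-R_j|\le uR_j$.

**The runs stop together.** Under (12), we have $J=J'$ unless $J>\bar J$ or $|R_j-\theta|\le2u\theta$ for some $j\le J$. The latter condition fails at $j=0$, and at $j=1$ it implies $R_1\le2\theta$.

For $j\ge2$, consider the shell of vectors $y$ whose relative residual satisfies this condition. On it, $\|\Gamma y\|^2$ lies in an interval of length $8u\theta^2\|\Gamma w\|^2$. Along a line with unit direction $v$, the function $\|\Gamma y\|^2$ is quadratic with leading coefficient $\|\Gamma v\|^2$. The shell thus has thickness at most
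$$2\sqrt{8u}\,\theta\|\Gamma w\|/\|\Gamma v\|\le6\kappa\sqrt u\,\theta\|w\|.$$
By Lemma 3.4, all these exceptional events together have probability at most $\bar J^a\theta^b$. Outside them, (13) and $\|e_J\|\le\kappa\theta\|w\|$ give
$$\|e_J-e'_{J'}\|\le3\bar J\kappa\theta^{7/8}\mathcal D.\qquad∎$$

### A.5 Proof of Lemma 3.6

Take $\kappa=C/\sqrt\epsilon$ as in A.1, so that $\bar J\le CN\ell/\epsilon$. The error at iteration $k$ has norm at most $r_0:=\kappa\theta\|w_k\|\le C\theta/\epsilon$. Once $C_2$ and $C_3$ are fixed, condition (6) ensures
$$\theta\le\epsilon/C_1,\qquad r_0\le S/2,\qquad C\bar J^a\sqrt\theta\le S. \tag{14}$$

The function $\chi$ is $C$-Lipschitz on each ball in Assumption 3.1. To see this, note that the projector $\Pi=I-G^T(GG^T)^{-1}G$ is $C$-Lipschitz there, and $\chi=\max\{0,\lambda_{\max}(-\Pi H\Pi)\}$.

**Step 1: Reduction to few branches.** Lemma 3.2 and $\|w_k\|\le C/\mu_k$ give $\alpha_k\ge\epsilon/C$. Thus $\alpha_k$ has at most $C\ell$ possible values. Fix a value $\alpha$ compatible with the event in the lemma.

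Fix one corresponding possible value $\bar z\in\mathcal Z$ of $z_{k+1}$, and put $\gamma=\chi(\bar z)>\sqrt\epsilon/2$. All the points
$$y(e)=z_k+\alpha(w_k-e),\qquad\|e\|\le r_0,$$
are within $2r_0$ of $\bar z$. A short iteration has unit stepsize and moves at most $2S$. So $T$ short iterations from any $y(e)$ stay in the ball $\mathcal U$ of radius $3ST$ around $\bar z$. For large $C_2$, this radius is at most one, and $\chi\in[0.9\gamma,1.1\gamma]$ on $\mathcal U$.

By (4), the shifts in these iterations are grid values in $[1.8\gamma,\min\{18\gamma,16L\}]$. There are at most four such values.

The shift changes at most once within the window. A change means that one of the thresholds $\mu/2$ and $\mu/16$ was crossed, so that threshold lies in $[0.9\gamma,1.1\gamma]$. After one doubling or halving, the new upper threshold is at least twice the crossed one. The new lower threshold is at most half of it. Neither can be crossed in $\mathcal U$. Hence there are at most $16T$ possible shift sequences.

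Fix such a sequence, relabeled $\mu_1,\dots,\mu_T$. Define the *forced trajectory* from $y_1=y(e)$ by using these shifts, unit stepsizes, and the sketches of iterations $k+1,\dots,k+T$. Stop it at its first long iteration, and say that it *survives* if all $T$ iterations are short. It stays in $\mathcal U$, where (8) applies because $1.1/1.8<2/3$.

Let $\psi(e)$ be its survival probability, with $\psi(e)=0$ for $\|e\|>r_0$. Future sketches are independent of the error $e_J$ at iteration $k$. This branch therefore contributes at most $\mathbb E\psi(e_J)$ to the probability in the lemma.

**Step 2: The linearized map.** Evaluate $H$ and $Z$ at $\bar z$. Let $v_x=Z\hat v$, where $\hat v$ is a unit eigenvector of $Z^THZ$ for the eigenvalue $-\gamma$. Put $v=(v_x,0)$ and
$$A_i=\mu_i\Gamma(\bar z,\mu_i)^{-1}E.$$
The vector $A_iu$ depends only on $u_x$. Its $x$-component is $W_iu_x$, where
$$W_i=\mu_iZ(Z^THZ+\mu_iI)^{-1}Z^T.$$
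The matrix $W_i$ is positive semidefinite. It has top eigenvector $v_x$ and top eigenvalue
$$\omega_i=\frac{\mu_i}{\mu_i-\gamma}\ge\frac{18}{17}.$$
By (8), $\|A_i\|\le C_4$ for some $C_4\ge1$. Consequently,
$$v^TA_i=\omega_iv^T,\qquad\|A_i\cdots A_j\|\le C_4\,\omega_i\cdots\omega_j\quad(i\ge j). \tag{15}$$

**Step 3: Two separated trajectories rarely both survive.** Take $e,e'$ of norm at most $r_0$, with $e-e'=\tau v$ and $|\tau|\ge\theta r_0$. Run both forced trajectories with the same sketches, and put $u_i=y_i-y'_i$.

Consider an iteration that is short for both, with data $(\Gamma,F,w)$ and $(\Gamma',F',w')$. Their Newton equations give
$$\Gamma(u_i+w-w')=\mu_iEu_i+\big[\nabla^2\mathcal L(y_i)u_i-(F-F')\big]-(\Gamma-\Gamma')w'.$$
The last two terms have total norm at most $\rho\|u_i\|^2/2+\rho S\|u_i\|\le CST\|u_i\|$. By (8) and the resolvent identity,
$$\|\mu_i\Gamma^{-1}E-A_i\|\le CST/\sqrt\epsilon.$$
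The quantity $\mathcal D$ from A.4 is at most $C\|u_i\|/\sqrt\epsilon$. By Lemma 3.5 and (14), the two solver errors differ by at most $S\|u_i\|/\sqrt\epsilon$, except with conditional probability $\bar J^a\theta^b$.

Put $\delta'=T\bar J^a\theta^b$. Outside an event of probability at most $\delta'$, joint survival implies
$$u_{i+1}=A_iu_i+\xi_i,\qquad\|\xi_i\|\le\frac{CST}{\sqrt\epsilon}\|u_i\|\le\frac{\|u_i\|}{4C_4T}.$$
The last inequality holds for large $C_2$, whatever the value of $C_3$.

Put $\pi_i=\omega_1\cdots\omega_{i-1}$. Expanding the recursion and using (15),
$$\frac{\|u_i\|}{\pi_i}\le C_4\|u_1\|+\frac1{4T}\sum_{j<i}\frac{\|u_j\|}{\pi_j}.$$
By induction, $\|u_i\|\le2C_4\pi_i\|u_1\|$. Since $u_1$ is parallel to $v$,
$$\frac{|v^Tu_T|}{\pi_T}\ge\|u_1\|-\sum_{j<T}\frac{\|\xi_j\|}{\pi_{j+1}}\ge\frac{\|u_1\|}2.$$
Because $k=0$ or iteration $k$ is long,
$$\|u_1\|=\alpha|\tau|\ge\frac{\epsilon\theta^2}{C}\min\Big\{S,\frac{\|F_0\|}{17L}\Big\}.$$
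For large $C_3$, these bounds give $\|u_T\|\ge\frac12(18/17)^{T-1}\|u_1\|>2$. This exceeds the diameter of $\mathcal U$. Hence both trajectories survive with probability at most $\delta'$.

**Step 4: The survival probability is thin.** Fix a line parallel to $v$. Let $Y$ be the random length of the set of errors $e$ on this line, with $\|e\|\le r_0$, whose trajectories survive. By Step 3 and Fubini's theorem,
$$\mathbb EY^2\le(2r_0)(2\theta r_0)+(2r_0)^2\delta'.$$
The integral of $\psi$ over the line equals $\mathbb EY$. Therefore
$$|\psi|_v\le2\kappa\sqrt{\theta+\delta'}\;\theta\|w_k\|.$$
Lemma 3.4 now gives
$$\mathbb E\psi(e_J)\le\bar J^a\big[(2\kappa\sqrt{\theta+\delta'})^b+\theta^b\big].$$
Summing over the at most $C\ell T$ branches and adjusting $a,b$ proves the lemma. The resulting $C,a,b$ do not depend on $C_0$ or $a_0$. ∎

### A.6 Proof of Theorem 3.7

By Lemma 3.2, no iteration increases the merit function. A long iteration decreases it by at least
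$$\min\{\mu_kS^2,\mu_k^2S\}/C\ge\sqrt\epsilon\,S^2/C.$$
Every run thus has at most $K_{\rm long}=\lceil C\epsilon^{-3/2}T^4\rceil$ long iterations.

Call $k$ an *anchor* if $k=0$ or iteration $k$ is long. This is determined before the sketches of iteration $k$ are drawn. There are at most $K_{\rm long}+1$ anchors. Apply Lemma 3.6 at each in turn. By (6), with probability at least $1-\delta/2$, its event occurs at no anchor. Work on this event.

Let $k$ be the first anchor followed by $T$ short iterations. It exists because there are finitely many anchors. Consecutive anchors up to $k$ are at most $T$ apart, so $k\le TK_{\rm long}$. Since the event of Lemma 3.6 does not occur, $\chi_{k+1}\le\sqrt\epsilon/2$.

By (4), $\mu_{k+1}\le8\sqrt\epsilon$. Iteration $k+1$ has unit stepsize and $\|d_{k+1}\|\le2S$. Taylor's theorem and (3) give
$$\|F_{k+2}\|\le\theta\|F_{k+1}\|+\mu_{k+1}\|d_{k+1}\|+\tfrac\rho2\|d_{k+1}\|^2\le17L\theta S+16\sqrt\epsilon S+2\rho S^2.$$
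Also $\chi_{k+2}\le\sqrt\epsilon/2+CS$. For large $C_2$, these bounds are at most $\epsilon$ and $\sqrt\epsilon$, respectively. Hence $z_{k+2}$ is an $\epsilon$-second-order point, and
$$k+2\le TK_{\rm long}+2\le C\epsilon^{-3/2}\ell^5.$$

Finally, Lemma 3.4 and (6) show that the probability that any of these iterations uses more than $\bar J\le CN\ell/\epsilon$ sketches is at most $(TK_{\rm long}+2)\theta\le\delta/2$. ∎

### A.7 A Sufficient Condition for Assumption 3.1

Suppose that $f$ is bounded below, and that $f$ and $c$ have bounded first derivatives and bounded, Lipschitz second derivatives. Suppose also that $GG^T\succeq\sigma^2I$ everywhere and $c(x_0)=0$. Take $\eta_1=10/(\eta_2\sigma^2)$ and $\mathcal Z=\{z:\mathcal L_\eta(z)\le\mathcal L_\eta(z_0)\}$.

Let $M_f=\sup\|\nabla f\|$ and $g=\nabla_x\mathcal L$. Then $\|\lambda\|\le(\|g\|+M_f)/\sigma$, and Young's inequality gives
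$$\mathcal L_\eta\ge\inf f-\tfrac{\eta_2}8M_f^2+\tfrac{\eta_1}5\|c\|^2+\tfrac{\eta_2}4\|g\|^2.$$
This proves part 2 of the assumption.

As $x_0$ is feasible, $\mathcal L_\eta(z_0)$ stays bounded as $\eta_2\to0$. Hence $\|\lambda\|=O(\eta_2^{-1/2})$ on $\mathcal Z$, and part 1 holds with $L=O(\eta_2^{-1/2})$. Part 3 follows for all sufficiently small $\eta_2$. For $\theta\le\epsilon/C_1$, the iterates stay in $\mathcal Z$ by induction, since the proof of Lemma 3.2 uses only $z_k\in\mathcal Z$.

## B. Proofs of Section 4

### B.1 Proof of Theorem 4.1

Fix two smooth functions. The function $h_0$ equals $-t^2/2$ near zero and equals $1$ for $|t|\ge1$. The function $h_1$ is supported in $[1,4]$ and satisfies $h_1'(t)=t\ln(9/t)$ on $[2,3]$. Define
$$f(x)=f_1(x_1)+f_2(x_2),\qquad c(x)=x_3,$$
$$f_1(t)=-2\sin(\epsilon t),\qquad f_2=h_0+\sqrt\epsilon\,h_1.$$
Let $\mathcal B$ have center $(0,5/2,0,0)$ and a small absolute radius $r\le1/2$. We will use the facts
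$$|f_1'|\le2\epsilon,\qquad|f_1''|\le2\epsilon^2,\qquad|f_1'(t)|>\epsilon\ \text{ for }|t|\le1/\epsilon. \tag{16}$$

**Part 1.** The constraint is linear, and $f$ and its first three derivatives are uniformly bounded. So $L$ and $\rho$ are absolute constants, and $\sigma=1$. Take $\eta_2=1/(64L)$ and $\eta_1=640L$. The merit function is
$$\mathcal L_\eta=f+\tfrac{\eta_2}2\|\nabla f\|^2+\big(\lambda x_3+\tfrac{\eta_1}2x_3^2+\tfrac{\eta_2}2\lambda^2\big).$$
The quadratic form in parentheses is positive definite. Hence the sublevel set $\mathcal Z$ through $z_0$ has absolute constants $M$ and $\Delta$. As in A.7, it contains all iterates. By (16), $\|F_0\|>\epsilon$.

**Part 2.** The Newton matrix is block diagonal:
$$\Gamma=\operatorname{diag}\left(f_1''+\mu,\ f_2''+\mu,\ \begin{pmatrix}\mu&1\\1&0\end{pmatrix}\right).$$
On $[2,3]$, we have $f_2''(t)=\sqrt\epsilon(\ln(9/t)-1)>0$. Therefore $\chi_0\le2\epsilon^2$ and $\mu_0=\sqrt\epsilon$. The second coordinate of the exact direction is
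$$-\frac{f_2'(x_2)}{f_2''(x_2)+\sqrt\epsilon}=-x_2.$$

The Kaczmarz solver returns this coordinate exactly. Drawing the second row solves its equation, and the other rows leave it unchanged. Before that row is drawn, the residual is at least $|f_2'(x_2)|\ge2\sqrt\epsilon>\theta\|F_0\|$, so the solver cannot stop.

For either solver, the first coordinate of $d_0$ is $O(\sqrt\epsilon)$, and the last two are $O(r+\epsilon)$. The value of $f_2$ drops from $1+O(\sqrt\epsilon)$ to zero. Thus
$$\mathcal L_\eta(z_0+d_0)-\mathcal L_\eta(z_0)=-1+O(\sqrt\epsilon+r^2),\qquad|\nabla\mathcal L_\eta(z_0)^Td_0|=O(\sqrt\epsilon+r^2).$$
For small $r$ and $\epsilon$, the unit step is accepted, and the new iterate has $x_2=0$.

From then on, the second equation has zero right-hand side, so both solvers keep $x_2=0$. Hence $\chi_k=1$ and $\mu_k\ge2$ for all $k\ge1$. By (3), each later iteration changes $x_1$ by at most
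$$\frac{2\epsilon+\theta M}{2-2\epsilon^2}\le2\epsilon.$$
Since $|x_1|\le1$ after the first step, $|x_1|\le1/\epsilon$ for all $k\le\epsilon^{-2}/4$. Now (16) gives (7).

**Part 3.** At a point $(x_1,0,0,0)$, the vector $F$ is a multiple of the first coordinate vector, which is an eigenvector of $\Gamma$. Every Krylov direction therefore stays on this axis, and $\chi_k=1$ for all $k$. Positive definiteness forces $\mu_k>1$. A direction with relative residual at most one has length at most $4\epsilon/(1-2\epsilon^2)\le5\epsilon$. Thus $|x_1|\le1/\epsilon$ for $k\le\epsilon^{-2}/5$, and (16) again gives (7). ∎
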